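\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hyphens]{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bc}{\beta^{\circ}}
\newcommand{\off}{{\perp}}

\title{Minimax-Optimal Inference Offloading\\ for Cost-Sensitive Classification at the Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge device must label each incoming sample itself, risking a false positive of cost $\delta_1$ or a false negative of cost $\delta_{-1}$, or pay to offload it to a remote model. Only offloading reveals the label. For arbitrary input sequences, the H2T2 policy of Moothedath et al.\ has regret $O(T^{2/3})$ against the best pair of thresholds on a $b$-bit confidence score. We determine the minimax regret of this problem up to a universal constant, for every horizon, every $b$, all misclassification costs and every sequence of offloading costs. For a fixed offloading cost $\beta$, it is of order
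\[
\min\big\{mT,\ \sqrt{mbT}+(m(\beta-m)b)^{1/3}T^{2/3}\big\},\qquad m=\min\Big\{\beta,\tfrac{\delta_1\delta_{-1}}{\delta_1+\delta_{-1}}\Big\}.
\]
In particular, the $T^{2/3}$ term vanishes at every cost at which a fixed rule can benefit from offloading, whereas no tuning of H2T2 removes it. A single policy attains the minimax rate without knowing the horizon or future costs. The same policy has $O(\log T)$ pseudo-regret on i.i.d.\ inputs with a unique best rule. Apart from $O(\log T)$ rebuilds, it takes $O(b)$ operations per sample, compared with $\Theta(4^b)$ for H2T2. We also find the exact cost at which the rate changes from $\sqrt T$ to $T^{2/3}$ in multiclass classification.
\end{abstract}

\section{Introduction}
A small classifier on an edge device is cheap to run, but it makes errors, and these are seldom equally harmful. In screening and fault detection, a missed event usually matters more than a false alarm. Hierarchical inference (HI) backs the local deep learning model (LDL) with a stronger remote one (RDL). The device inspects the LDL's score and then either answers or pays for the RDL's answer. Since it has no other source of labels, an offload buys both a correct answer and information for later decisions.

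Moothedath et al.~\cite{h2t2} formulated the cost-sensitive binary version of this problem. Their policy, H2T2, runs exponential weights over pairs of thresholds and learns from a randomly chosen fraction of the samples. Its regret is $O(T^{2/3})$ on every input sequence. We ask how much regret is unavoidable, and we answer this for every sequence of offloading costs.

Our starting point is that a policy which hesitates between the two labels already pays for its hesitation. It can spend that amount on offloading, and it then receives labels at a rate proportional to its uncertainty. Only the part of the offloading cost above a critical value is a real price for information.

\subsection{Related Works}
For single-threshold HI, regret $O(T^{2/3})$ was obtained in \cite{hil,hedgehi}. The H2T2 bound is the best we know of in the HI literature for asymmetric costs and arbitrary sequences. Faster rates are available when the LDL has a fixed unknown accuracy at each confidence level. Chattopadhyay et al.~\cite{lcb} prove $O(\log T)$ regret in such a model, and Agarwal, Sutar and Moharir~\cite{asym} report $O(\log T)$ regret with asymmetric costs. Both also learn the offloading cost, which is observed in \cite{h2t2} and here. Our lower bound shows that these rates cannot extend to arbitrary sequences.

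With one score value and one fixed cost, the problem is a finite partial-monitoring game, and the exponents $1/2$ and $2/3$ are explained by the classification of such games~\cite{pm}. General methods for partial monitoring solve an optimisation problem in each round~\cite{exo,dec}. Efficient contextual methods exist for well-specified stochastic models~\cite{cpm}, and simultaneous stochastic and adversarial guarantees are known without contexts~\cite{bobw}. If only one local answer is available, the problem is apple tasting, where $O(\sqrt{T\ln N})$ regret against $N$ experts is known~\cite{apple,raman}. We therefore do not claim the two exponents as a new phenomenon. Our contribution is an explicit rate that is tight jointly in all parameters and for each cost sequence, together with a fast policy that attains it.

We build on several earlier ideas. Neu and Zhivotovskiy~\cite{nz} replace conflicting expert votes by abstention, under full feedback. Castro, Hellstr\"om and van Erven~\cite{castro} show that querying labels in proportion to disagreement preserves the regret of exponential weights; their queries do not enter the loss. Sampling at a rate inversely proportional to the square root of a price appears in work on paid observations~\cite{paid,procure}. Exploring according to an estimated gap is due to Seldin and Slivkins~\cite{exp3pp}, and our stochastic analysis uses the self-bounding argument for Tsallis entropy~\cite{tsallis}. The lower bound combines the two-point method for paid labels~\cite{cls} with the tree construction of \cite{bps}. Summing weights over paths follows \cite{paths}.

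\subsection{Our Contributions}
\begin{itemize}
\item We define an explicit function $\Psi_T$ of the cost sequence and give a policy, Balanced-Offload Hedge (BOH), with regret at most $6\Psi_T$ at every horizon (Theorem~\ref{thm:upper}). With a fixed learning rate, its bound is never larger than that of H2T2, constants included.
\item We prove that every policy has worst-case regret at least $\Psi_T/500$, even if it knows all costs in advance (Theorem~\ref{thm:lower}). We also show that H2T2 has regret $\Omega(T^{2/3})$ at costs where $\sqrt T$ is achievable (Proposition~\ref{prop:h2t2}).
\item BOH has logarithmic pseudo-regret on i.i.d.\ inputs (Theorem~\ref{thm:iid}), and it can be run without enumerating the threshold pairs (Proposition~\ref{prop:time}).
\item We identify the critical offloading cost for multiclass cost matrices (Theorem~\ref{thm:multi}).
\end{itemize}
Table~\ref{tab:compare} summarises the comparison. The paper is theoretical, and all proofs are in the appendix.

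\begin{table}[t]
\centering
\begin{tabular}{lccc}
\hline
 & \multicolumn{2}{c}{Arbitrary inputs} & Stochastic inputs\\
Policy & $\beta\le\bc$ & $\beta>\bc$ & \\ \hline
H2T2 \cite{h2t2} & $(\beta b)^{1/3}T^{2/3}$ & $(\beta b)^{1/3}T^{2/3}$ & $T^{2/3}$\\
Agarwal et al.\ \cite{asym} & -- & -- & $\log T$\\
BOH & $\sqrt{\beta bT}$ & $(\bc(\beta-\bc)b)^{1/3}T^{2/3}$ & $\log T$\\
Our lower bound & $\sqrt{\beta bT}$ & $(\bc(\beta-\bc)b)^{1/3}T^{2/3}$ & \\ \hline
\end{tabular}
\caption{Orders of regret bounds for a fixed cost $\beta$ and large $T$, where $\bc=\delta_1\delta_{-1}/(\delta_1+\delta_{-1})$. Logarithmic bounds have instance-dependent constants. A dash means that we know of no guarantee.}
\label{tab:compare}
\end{table}

\section{Problem Setting}
We use the model of \cite{h2t2}.

\paragraph{Inference Task.}
In round $t$, the LDL gives class $1$ a score that takes one of $n=2^b$ values, where $b\ge1$. Only the order of these values matters, so we write the score as $f_t\in\{1,\dots,n\}$. The RDL's answer $y_t\in\{0,1\}$ serves as the label. The policy sees $f_t$ and the offloading cost $\beta_t$, and chooses $a_t\in\{0,\off,1\}$, where $\off$ means offloading. It observes $y_t$ if and only if $a_t=\off$. Scores, labels and costs are fixed in advance by an oblivious adversary.

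\paragraph{Loss Function.}
Costs are normalised so that $0<\delta_1\le\delta_{-1}=1$ and $\beta_t\in[0,1]$. The losses are
\begin{equation}\label{eq:loss}
\ell_t(0,y)=\delta_{-1}y,\qquad \ell_t(\off,y)=\beta_t,\qquad \ell_t(1,y)=\delta_1(1-y).
\end{equation}
We use these formulas for all real $y$. Their slopes in $y$ are $s(0)=\delta_{-1}$, $s(\off)=0$ and $s(1)=-\delta_1$. Write $\ell_t(a)=\ell_t(a,y_t)$ and $D=\delta_1+\delta_{-1}\le2$.

\subsection{Threshold-based Policies and Performance Metric}
An \emph{expert} is a pair $\theta=(\theta_l,\theta_u)$ of integers with $1\le\theta_l\le\theta_u\le n$. Its advice $\theta(f)$ is $0$ if $f<\theta_l$, is $\off$ if $\theta_l\le f<\theta_u$, and is $1$ if $f\ge\theta_u$. The set $\Theta$ of experts has size $N=2^{b-1}(2^b+1)$. Put $\Lambda=\ln N$, so that $b\ln2\le\Lambda\le2b\ln2$. The regret is
\[
R_T=\E\sum_{t=1}^T\ell_t(a_t)-\min_{\theta\in\Theta}\sum_{t=1}^T\ell_t(\theta(f_t)).
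\]
H2T2 marks each round for exploration independently with probability $\epsilon$. It offloads in all marked rounds, and only their labels enter its weights. For $\beta_t\le\beta$ and learning rate $\eta$, Theorem~2 of \cite{h2t2} states that
\begin{equation}\label{eq:old}
R_T\le\Big(\epsilon\beta+\frac{\eta}{2\epsilon}\Big)T+\frac{\Lambda}{\eta}.
\end{equation}
The minimum of the right side over $\epsilon,\eta>0$ is $3(\beta\Lambda T^2/2)^{1/3}$.

\section{The Critical Offloading Cost}
The \emph{balanced coin} predicts $0$ with probability $\delta_1/D$ and $1$ with probability $\delta_{-1}/D$. Under either label, its expected loss is
\[
\bc=\frac{\delta_1\delta_{-1}}{\delta_1+\delta_{-1}}\le\frac12 .
\]
It thus acts like an offload of cost $\bc$ that returns no label. We split each cost at this value:
\[
m_t=\min\{\beta_t,\bc\},\qquad \gamma_t=\beta_t-m_t .
\]

\begin{definition}
For $\eta>0$, let
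\begin{equation}\label{eq:psi}
g_t(\eta)=\min\Big\{m_t,\ \min_{0<\kappa\le1}\Big(\kappa\gamma_t+\frac{2\eta m_t}{\kappa}\Big)\Big\},\qquad
\Psi_T=\inf_{\eta>0}\Big\{\frac{\Lambda}{\eta}+\sum_{t=1}^Tg_t(\eta)\Big\}.
\end{equation}
\end{definition}

If $\gamma_t\le2\eta m_t$, the inner minimum is attained at $\kappa_t=1$ and equals $\gamma_t+2\eta m_t$. Otherwise it is attained at $\kappa_t=\sqrt{2\eta m_t/\gamma_t}$ and equals $\sqrt{8\eta m_t\gamma_t}$. The function $g_t$ is continuous and nondecreasing, and $g_t(\eta)=m_t$ for $\eta\ge1/2$.

The \emph{neutral action} offloads with probability $\kappa_t$ and otherwise uses the balanced coin. Under either label, its expected loss is $m_t+\kappa_t\gamma_t$.

\begin{remark}
The value $\bc$ appears in \cite{h2t2} as the cost above which the Bayes rule for a calibrated LDL never offloads. The same holds for the best expert on an arbitrary sequence. If all $\beta_t\ge\bc$, the balanced mixture of $(\theta_u,\theta_u)$ and $(\theta_l,\theta_l)$ is at least as good as $(\theta_l,\theta_u)$, and hence so is one of the two. For a fixed cost, the second threshold can therefore help only when $\beta<\bc$.
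\end{remark}

\section{The BOH Policy}
\paragraph{Algorithm.}
BOH (Algorithm~\ref{alg}) gives expert $\theta$ the weight $\exp(-\eta\tilde L_{t-1}(\theta))$, where $\tilde L_{t-1}$ is a cumulative estimated loss and $\eta=\eta_t$ is the current learning rate. Let $p_a$ be the fraction of the weight on experts that advise $a$ in round $t$. We omit the index $t$ from such quantities. There are three kinds of round.

A round is \emph{idle} if $g_t(\eta)=m_t$. The policy then offloads if $\gamma_t=0$, uses the balanced coin otherwise, and sets $\tilde\ell_t\equiv0$.

Next, let $a^\star$ maximise $p_a$, and put
\[
v=1-p_{a^\star},\qquad G=\min\Big\{t,\ \frac1\eta\ln\frac1{Nv}\Big\},\qquad \xi=\frac{4t}{G^2},
\]
with $G=t$ if $v=0$. A non-idle round is a \emph{consensus} round if
\begin{equation}\label{eq:cons}
G>0,\qquad \xi\le\eta,\qquad \sqrt v\le\eta^2m_t .
\end{equation}
The policy then offloads with probability $\xi$ and otherwise plays $a^\star$. These rounds are needed only for the stochastic guarantee.

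All other rounds are \emph{regular}. The largest multiple of the balanced coin contained in $p$ has mass
\[
u=\min\{\delta_{-1}p_0,\ \delta_1p_1\}/\bc .
\]
With probability $\alpha=2\eta/\kappa_t$, the policy takes the neutral action. Here $\alpha<1$, because the round is not idle. With the remaining probability, it follows $p$ with that coin replaced by the neutral action:
\begin{equation}\label{eq:regular}
\begin{array}{c|cccc}
\text{choice} & 0 & 1 & \off & \text{neutral action}\\ \hline
\text{probability} & p_0-u\delta_1/D & p_1-u\delta_{-1}/D & p_\off & u
\end{array}
\end{equation}

In every non-idle round, let $q>0$ be the total probability of offloading, and let $Z$ indicate an offload. Take the default label $r=0$ if $\delta_{-1}p_0\ge\delta_1p_1$, and $r=1$ otherwise. The estimates are
\begin{equation}\label{eq:est}
\tilde y_t=r+\frac Zq(y_t-r),\qquad \tilde\ell_t(a)=\ell_t(a,\tilde y_t).
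\end{equation}

\begin{algorithm}[t]
\caption{BOH: Balanced-Offload Hedge}\label{alg}
\begin{algorithmic}[1]
\State $\eta\gets1/2$, $U\gets0$, and $\tilde L_0(\theta)\gets0$ for all $\theta$.
\For{$t=1,2,\dots$}
\State Observe $f_t$ and $\beta_t$.
\State \textbf{if} $U+g_t(\eta)>\Lambda/\eta$ \textbf{then} $\eta\gets\eta/2$ and $U\gets0$.\label{line:halve}
\State $U\gets U+g_t(\eta)$. Compute $p$ from the weights $\exp(-\eta\tilde L_{t-1})$.
\If{$g_t(\eta)=m_t$}\Comment{Idle}
\State Offload if $\gamma_t=0$; otherwise use the balanced coin.
\ElsIf{\eqref{eq:cons} holds}\Comment{Consensus}
\State Offload with probability $\xi$; otherwise play $a^\star$.
\Else\Comment{Regular}
\State Take the neutral action with probability $\alpha$; otherwise draw from \eqref{eq:regular}.
\EndIf
\State Set $\tilde\ell_t\equiv0$ in an idle round, and use \eqref{eq:est} otherwise.
\State $\tilde L_t(\theta)\gets\tilde L_{t-1}(\theta)+\tilde\ell_t(\theta(f_t))$ for all $\theta$.
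\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Regret analysis.}
Let $\E_t$ denote expectation over the policy's randomness in round $t$, given the past and $(f_t,y_t,\beta_t)$. Let $\bar\ell=\sum_ap_a\ell_t(a)$, and let $\Var_p$ denote variance over an action drawn from $p$. The first lemma bounds the variance of the estimates by the loss of the weighted experts, however small $q$ is.

\begin{lemma}\label{lem:est}
In every non-idle round, $\E_t\tilde\ell_t(a)=\ell_t(a)$ and $|\tilde\ell_t(a)-\tilde\ell_t(a')|\le2/q$ for all $a,a'$. In a regular round, moreover,
\[
q\ge2\eta\qquad\text{and}\qquad\E_t\Var_p(\tilde\ell_t)\le2\bar\ell/\kappa_t .
\]
\end{lemma}

Mixing in the neutral action saves $\alpha\bar\ell$ of the experts' loss. This cancels the variance term and leaves a quantity that depends only on the costs.

\begin{lemma}\label{lem:round}
In every round,
\[
\E_t\Big[\ell_t(a_t)+\frac1\eta\ln\sum_ap_ae^{-\eta\tilde\ell_t(a)}\Big]\le g_t(\eta).
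\]
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $T$ and every sequence of scores, labels and costs:
\begin{enumerate}
\item[(a)] BOH run with any fixed $\eta>0$, omitting line~\ref{line:halve}, has $R_T\le\Lambda/\eta+\sum_{t\le T}g_t(\eta)$;
\item[(b)] BOH as in Algorithm~\ref{alg} has $R_T\le6\Psi_T$.
\end{enumerate}
\end{theorem}

The proof does not use the threshold structure. The theorem holds for any set of $N\ge2$ experts, including rules whose advice depends on $\beta_t$.

\begin{corollary}\label{cor:upper}
For all $\epsilon$ and $\eta$, the bound in Theorem~\ref{thm:upper}(a) is at most the right side of \eqref{eq:old}. Furthermore,
\[
\Psi_T\le\Big(8\Lambda\sum_{t\le T}m_t\Big)^{1/2}+3(2\Lambda)^{1/3}\Big(\sum_{t\le T}\sqrt{m_t\gamma_t}\Big)^{2/3}.
\]
If $\beta_t\le\beta$ for all $t$, where $0<\beta\le\bc$, the fixed rate $\eta=\sqrt{\Lambda/(2\beta T)}$ gives $R_T\le\sqrt{8\beta\Lambda T}$.
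\end{corollary}

For example, one experimental setting of \cite{h2t2} has $\delta_1=0.7$, $\beta=0.4$, $b=4$ and $T=10^4$. Here $\bc=7/17>\beta$. With both policies tuned, the guarantee improves from about $1384$ to about $397$.

\begin{remark}
Suppose that $\beta_t$ is revealed only after the decision, and is known to be at most $\beta$. Compute $m_t$ and $\gamma_t$ from $\beta$, and keep the true cost in \eqref{eq:est}. The proof of Theorem~\ref{thm:upper} is unchanged and gives the bounds for the constant cost $\beta$.
\end{remark}

On stochastic inputs the same policy does much better, without being told that they are stochastic.

\begin{theorem}\label{thm:iid}
Let the triples $(f_t,y_t,\beta_t)$ be i.i.d., with $\beta_t\ge\beta_{\min}>0$. Identify experts whose advice agrees almost surely, and suppose that a unique expert $\theta^*$ then minimises the expected loss. Algorithm~\ref{alg} satisfies
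\[
\E\sum_{t=1}^T\big[\ell_t(a_t)-\ell_t(\theta^*(f_t))\big]=O(\log T),
\]
where the constant depends on the instance.
\end{theorem}

The theorem assumes neither calibration nor a monotone relation between scores and labels. We have not optimised its constant.

\paragraph{Computation.}
H2T2 updates $\Theta(4^b)$ weights per round. BOH can keep its weights implicitly.

\begin{proposition}\label{prop:time}
BOH can be implemented with $O(2^b)$ memory and $O(b)$ operations on real numbers per round, plus $O(2^b)$ operations at the start and at each of the $O(\log T)$ halvings of $\eta$.
\end{proposition}

\section{Lower Bounds}
The function $\Psi_T$ gives the difficulty of each individual cost sequence.

\begin{theorem}\label{thm:lower}
Fix any $\delta_1\in(0,1]$, $b\ge1$, $T\ge1$ and $\beta_1,\dots,\beta_T\in[0,1]$. For every policy, even one that knows all of these in advance, there is a sequence of scores and labels on which $R_T\ge\Psi_T/500$.
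\end{theorem}

Together with Theorem~\ref{thm:upper}(a), this places the minimax regret between $\Psi_T/500$ and $\Psi_T$.

\begin{corollary}\label{cor:const}
For a fixed cost $\beta$, let $m=\min\{\beta,\bc\}$ and $\gamma=\beta-m$. Up to universal constant factors, the minimax regret is
\[
\min\big\{mT,\ \sqrt{mbT}+(m\gamma b)^{1/3}T^{2/3}\big\}.
\]
\end{corollary}

Thus the square-root term dominates until $\beta-\bc$ reaches order $\sqrt{\bc b/T}$. A sharper analysis of H2T2 could not have given this rate.

\begin{proposition}\label{prop:h2t2}
For every fixed cost $\beta\in(0,\bc]$, every $T$, and all parameters $\epsilon$ and $\eta$, H2T2 has regret at least $\beta T^{2/3}/100$ on some sequence.
\end{proposition}

\section{Discussion: Multiclass Classification}
Now let there be $K$ classes. Let $C_{ij}\in[0,1]$ be the cost of predicting $j$ when the label is $i$, with $C_{ij}=0$ if and only if $i=j$, and let $C_j$ be the $j$th column of $C$. The Bayes rule for a calibrated LDL in this setting is given in \cite{h2t2}. For arbitrary inputs, take any $N\ge2$ experts, each of which advises a class or an offload in each round. Define
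\[
\bc(C)=\min_{j\ne k}\ \min_\mu\ \max\{\mu^\top C_j,\ \mu^\top C_k\},
\]
where $\mu$ ranges over distributions on the labels.

\begin{theorem}\label{thm:multi}
Let $\gamma_t=\max\{0,\beta_t-\bc(C)\}$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1]$, some policy has $R_T\le\frac{\ln N}{\eta}+2\eta T+\sum_{t\le T}\sqrt{2\eta\gamma_t}$. In particular, regret at most $\sqrt{8T\ln N}$ is achievable if all $\beta_t\le\bc(C)$.
\item[(b)] If the cost is fixed at $\beta>\bc(C)$ and the experts include the $K$ constant predictions, every policy has worst-case regret $\Omega(T^{2/3})$. The constant depends on $C$ and $\beta$.
\end{enumerate}
\end{theorem}

For $K=2$, we recover $\bc(C)=\bc$. For the zero-one loss, $\bc(C)=1/2$ for every $K$, although offloading can be Bayes optimal at costs up to $1-1/K$. With three or more classes, there can therefore be costs at which offloading is useful and learning is still slow.

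\section{Conclusion}
We determined the minimax regret of cost-sensitive binary HI, up to a universal constant, for every sequence of offloading costs. BOH attains it by exchanging balanced guesses for offloads, and it also has logarithmic pseudo-regret on i.i.d.\ inputs. The sharp minimax constant and the best instance-dependent constant remain open. For several classes we located the change of exponent, but did not determine the full dependence on the cost matrix.

\appendix
\section{Proofs}
We repeatedly use the identity $\Var_p(x)=\sum_{\{a,a'\}}p_ap_{a'}(x(a)-x(a'))^2$, where the sum is over unordered pairs of actions.

\subsection*{Proof of Lemma~\ref{lem:est}}
The losses are affine in $y$ and $\E_t\tilde y_t=y_t$, so the estimates are unbiased. If $Z=0$ or $y_t=r$, then $\tilde y_t=r$ and all estimates lie in $[0,1]$. Otherwise $|\tilde y_t-y_t|=1/q-1$. Since
\begin{equation}\label{eq:affine}
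\tilde\ell_t=\ell_t+(\tilde y_t-y_t)s,
\end{equation}
two estimates then differ by at most $1+D(1/q-1)\le2/q$.

Consider a regular round. Since $p_\off+u\le1$,
\begin{equation}\label{eq:q}
q=\alpha\kappa_t+(1-\alpha)(p_\off+\kappa_tu)\ge\kappa_t\max\{\alpha,\ p_\off+u\}.
\end{equation}
In particular, $q\ge2\eta$. If $y_t=r$, then $\tilde\ell_t=\ell_t$, and $\Var_p(\ell_t)\le\sum_ap_a\ell_t(a)^2\le\bar\ell$, as required.

Suppose that $y_t\ne r$. Put $A=\delta_{-1}p_0$ and $B=\delta_1p_1$. The choice of $r$ gives $\bar\ell=\max\{A,B\}+\beta_tp_\off$. The variance identity gives
\begin{equation}\label{eq:key}
\Var_p(s)=p_\off(\delta_{-1}A+\delta_1B)+\frac{DAB}{\bc}\le D(p_\off+u)\max\{A,B\}.
\end{equation}
For either label, $(\ell_t(0)-\ell_t(1))^2\le D^2$, and $(\ell_t(a)-\beta_t)^2\le s(a)^2+\beta_t^2$ for $a\in\{0,1\}$. Comparing the three pairs of actions, we get $\Var_p(\ell_t)\le\Var_p(s)+\beta_tp_\off$.

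The variable $\tilde y_t-y_t$ has mean zero and variance $1/q-1$. By \eqref{eq:affine}, \eqref{eq:q} and \eqref{eq:key},
\begin{align*}
\E_t\Var_p(\tilde\ell_t)&=\Var_p(\ell_t)+\Big(\frac1q-1\Big)\Var_p(s)\le\frac{\Var_p(s)}q+\beta_tp_\off\\
&\le\frac{2\max\{A,B\}}{\kappa_t}+\beta_tp_\off\le\frac{2\bar\ell}{\kappa_t}.\tag*{\qed}
\end{align*}

\subsection*{Proof of Lemma~\ref{lem:round}}
Write $Y=\frac1\eta\ln\sum_ap_ae^{-\eta\tilde\ell_t(a)}$.

\emph{Idle rounds.} Here $Y=0$, and the expected loss is at most $m_t=g_t(\eta)$.

\emph{Regular rounds.} Let $\nu\le m_t+\kappa_t\gamma_t$ be the expected loss of the neutral action. Then $\nu-\bc\le\kappa_t\gamma_t$ and $u\le1$, so
\[
\E_t\ell_t(a_t)=\alpha\nu+(1-\alpha)\big(\bar\ell+u(\nu-\bc)\big)\le(1-\alpha)\bar\ell+\alpha m_t+\kappa_t\gamma_t .
\]
By Lemma~\ref{lem:est}, the numbers $\eta\tilde\ell_t(a)$ differ from their $p$-mean by at most $2\eta/q\le1$. We centre them and use $e^x\le1+x+x^2$ for $x\le1$, followed by $\ln(1+x)\le x$. This gives
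\begin{equation}\label{eq:mix}
Y\le-\sum_ap_a\tilde\ell_t(a)+\eta\Var_p(\tilde\ell_t).
\end{equation}
Hence $\E_tY\le-\bar\ell+2\eta\bar\ell/\kappa_t=-(1-\alpha)\bar\ell$. The two bounds add up to $\alpha m_t+\kappa_t\gamma_t=g_t(\eta)$.

\emph{Consensus rounds.} Since $G\le t$, we have $q\ge\xi\ge4/G$. Thus $ve^{2\eta/q}\le ve^{\eta G/2}\le\sqrt v$. By Lemma~\ref{lem:est} and \eqref{eq:cons},
\[
Y\le-\tilde\ell_t(a^\star)+\frac1\eta\ln\big(1+ve^{2\eta/q}\big)\le-\tilde\ell_t(a^\star)+\eta m_t .
\]
Also, $\E_t\ell_t(a_t)\le\ell_t(a^\star)+\eta\beta_t$. The expected sum is therefore at most $2\eta(m_t+\gamma_t)$. This is at most $2\eta m_t/\kappa_t+\kappa_t\gamma_t=g_t(\eta)$, because $2\eta<\kappa_t\le1$ in a non-idle round.\qed

\subsection*{Proof of Theorem~\ref{thm:upper}}
The rates $\eta_t$ are nonincreasing and depend only on the costs. Define
\[
\Phi_t(\eta)=\frac1\eta\ln\Big(\frac1N\sum_\theta e^{-\eta\tilde L_t(\theta)}\Big).
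\]
Then $\Phi_0\equiv0$, and $\Phi_t$ is nondecreasing in $\eta$ by the power mean inequality. The logarithmic term in Lemma~\ref{lem:round} equals $\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. The sum of these terms is thus at least $\Phi_T(\eta_T)$, which is at least $-\tilde L_T(\theta)-\Lambda/\eta_T$ for every $\theta$. In all rounds, idle ones included, $\E_t\tilde\ell_t\le\ell_t$. Summing Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:master}
R_T\le\frac{\Lambda}{\eta_T}+\sum_{t\le T}g_t(\eta_t),
\end{equation}
which proves (a).

For (b), call the rounds with $\eta_t=2^{-k}$ epoch $k$, and let $k_*$ be the last epoch. The terms $g_t(\eta_t)$ of epoch $k$ sum to at most $2^k\Lambda$. Indeed, the first term is at most $1/2$, and line~\ref{line:halve} enforces the bound thereafter.

Suppose that $k_*\ge2$. Then \eqref{eq:master} gives $R_T\le3\cdot2^{k_*}\Lambda$. Since epoch $k_*-1$ ended, $\sum_{t\le T}g_t(\eta)\ge2^{k_*-1}\Lambda$ for all $\eta\ge2^{1-k_*}$. For smaller $\eta$, we have $\Lambda/\eta\ge2^{k_*-1}\Lambda$. Hence
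\begin{equation}\label{eq:rate}
\Psi_T\ge2^{k_*-1}\Lambda=\frac{\Lambda}{2\eta_T},
\end{equation}
and $R_T\le6\Psi_T$.

If $k_*=1$, all rounds are idle and $R_T\le\sum_tm_t\le2\Lambda$. Considering $\eta\ge1/2$ and $\eta<1/2$ separately shows that $\Psi_T\ge\sum_tm_t$.\qed

\subsection*{Proof of Corollaries~\ref{cor:upper} and~\ref{cor:const}}
We have $g_t(\eta)\le\beta_t\sqrt{2\eta}$: take $\kappa=\sqrt{2\eta}$ if $\eta\le1/2$, and use $g_t\le\beta_t$ otherwise. For $\beta_t\le\beta\le1$, this is at most $\sqrt{2\eta\beta}\le\epsilon\beta+\eta/(2\epsilon)$. This proves the comparison with \eqref{eq:old}.

The inner minimum in \eqref{eq:psi} lies between the maximum and the sum of $2\eta m_t$ and $\sqrt{8\eta m_t\gamma_t}$. With $M=\sum_tm_t$ and $S=\sum_t\sqrt{m_t\gamma_t}$, the AM--GM inequality gives
\[
\inf_\eta\Big(\frac\Lambda\eta+2\eta M\Big)=\sqrt{8\Lambda M},\qquad
\inf_\eta\Big(\frac\Lambda\eta+\sqrt{8\eta}\,S\Big)=3(2\Lambda S^2)^{1/3}.
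\]
Taking the smaller of the two minimisers, read as $\infty$ when $M$ or $S$ vanishes, bounds $\Psi_T$ by the sum of these two values. The last claim of Corollary~\ref{cor:upper} follows from $g_t(\eta)\le2\eta\beta$.

For a fixed cost, letting $\eta\to\infty$ gives $\Psi_T\le mT$. All the $g_t$ coincide, so the lower bound on the inner minimum gives
\[
\Psi_T\ge\min\Big\{mT,\ \max\big\{\sqrt{8\Lambda mT},\ 3(2\Lambda m\gamma T^2)^{1/3}\big\}\Big\}.
\]
Corollary~\ref{cor:const} now follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.\qed

\subsection*{Proof of Theorem~\ref{thm:iid}}
Below, $c_1,c_2,\dots$ and $t_0$ are positive deterministic constants that depend only on the instance. We enlarge $t_0$ finitely many times.

\emph{Learning rates.} By \eqref{eq:rate} and Corollary~\ref{cor:upper}, $\eta_t\ge c_1t^{-2/3}$. Let $\underline m=\min\{\beta_{\min},\bc\}$. For $\eta\le1/2$ we have $g_t(\eta)\ge2\eta\underline m$, so the length of each epoch has a deterministic bound. Hence $\eta_t\to0$ uniformly. Since $g_t(\eta)\le\sqrt{2\eta}$, no round $t\ge t_0$ is idle.

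\emph{An auxiliary distribution.} Identified experts have the same estimated losses almost surely, so the following vectors have one coordinate per class of identified experts. Put $X_t(\theta)=\tilde L_{t-1}(\theta)-\tilde L_{t-1}(\theta^*)$ and
\[
F_t(X)=\max_z\Big\{-\langle z,X\rangle+t^{7/8}\Big(\sum_\theta z_\theta^{7/8}-1\Big)\Big\},
\]
where $z$ ranges over probability vectors. Note that $F_t(X)\ge0$ whenever $X(\theta^*)=0$. Let $z$ be the maximiser for $F_t(X_t)$, and let $\rho_t=1-z_{\theta^*}$. Both are determined by the rounds before $t$, and are used only in the analysis.

The vector $z$ has positive entries. By the optimality conditions, the numbers $\lambda_\theta=\frac78t^{7/8}z_\theta^{-1/8}$ satisfy $\lambda_\theta=X_t(\theta)+\omega$ for a common $\omega$. Let $\hat\theta$ minimise $X_t$, so that it maximises $z$. Then
\begin{equation}\label{eq:lambda}
\lambda_\theta\ge\tfrac78t^{7/8}+X_t(\theta)-X_t(\hat\theta).
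\end{equation}

We claim that for $t\ge t_0$,
\begin{equation}\label{eq:enough}
q\ge\max\{4/\lambda_\theta,\ t/\lambda_\theta^2\}\qquad\text{whenever }\theta(f_t)\ne\hat\theta(f_t).
\end{equation}
In a regular round, this follows from $q\ge2c_1t^{-2/3}$ and \eqref{eq:lambda}. In a consensus round, an expert that does not advise $a^\star$ has at most $Nv$ times the weight of $\hat\theta$. It therefore has $X_t(\theta)-X_t(\hat\theta)\ge G>0$. Thus $\hat\theta$ advises $a^\star$, and $\lambda_\theta\ge G$ for the experts in \eqref{eq:enough}. The claim follows from $q\ge4t/G^2\ge4/G$.

\emph{One step of the potential.} Let $t\ge t_0$ and $d_\theta=\tilde\ell_t(\theta(f_t))-\tilde\ell_t(\hat\theta(f_t))$. This vanishes if the two experts agree. It has magnitude at most $1$ if $Z=0$, and at most $2/q$ always. By \eqref{eq:enough}, for every $\theta$,
\[
|d_\theta|\le\lambda_\theta/2\qquad\text{and}\qquad\E_td_\theta^2\le5\lambda_\theta^2/t .
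\]
For $x>0$, let $\varphi(x)=\max_{w\ge0}(t^{7/8}w^{7/8}-xw)$, which is a constant multiple of $t^7x^{-7}$. We have $\varphi'(\lambda_\theta)=-z_\theta$, and $\varphi''(x)\le2^{12}z_\theta/\lambda_\theta$ for $x\ge\lambda_\theta/2$. Substituting $X_t=\lambda-\omega$ and dropping the constraint that $z$ sums to one gives
\[
F_t(X_t+d)\le\omega-t^{7/8}+\sum_\theta\varphi(\lambda_\theta+d_\theta),
\]
with equality when $d=0$. Since $X_{t+1}(\theta)=X_t(\theta)+d_\theta-d_{\theta^*}$, Taylor's theorem yields
\[
F_t(X_{t+1})-F_t(X_t)\le-\sum_\theta z_\theta(d_\theta-d_{\theta^*})+2^{11}\sum_{\theta\ne\hat\theta}\frac{z_\theta d_\theta^2}{\lambda_\theta}.
\]
Let $\Delta>0$ be the smallest gap in expected loss between $\theta^*$ and another expert. Given the rounds before $t$, the first term has expectation at most $-\Delta\rho_t$. For $\theta\ne\hat\theta$ we have $z_\theta\le1-z_{\hat\theta}\le\rho_t$, and hence $z_\theta\lambda_\theta/t\le t^{-1/8}\rho_t^{7/8}$. So the second term has expectation at most $c_2t^{-1/8}\rho_t^{7/8}$. Using $z$ as a candidate in $F_{t-1}(X_t)$ also gives
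\[
F_t(X_t)-F_{t-1}(X_t)\le\big(t^{7/8}-(t-1)^{7/8}\big)N\rho_t^{7/8}\le Nt^{-1/8}\rho_t^{7/8}.
\]
We sum both inequalities from $t_0$ to $T$. The initial potential has finite expectation, because $\E_t|\tilde y_t|\le2$, and the final one is nonnegative. By Young's inequality,
\[
\Delta\sum_{t=t_0}^T\E\rho_t\le c_3+c_4\sum_{t=t_0}^T\E\big[t^{-1/8}\rho_t^{7/8}\big]\le c_3+\sum_{t=t_0}^T\Big(\frac\Delta2\E\rho_t+\frac{c_5}t\Big).
\]
Therefore $\sum_{t\le T}\E\rho_t=O(\log T)$.

\emph{Returning to the policy.} Suppose that $t\ge t_0$ and $\rho_t\le1/3$. Then $z_{\theta^*}\ge2\rho_t$, so every $\theta\ne\theta^*$ has
\[
X_t(\theta)=\lambda_\theta-\lambda_{\theta^*}\ge H:=\tfrac78(1-2^{-1/8})\,t^{7/8}\rho_t^{-1/8}.
\]
The experts that disagree with $\theta^*$ thus carry a fraction at most $Ne^{-\eta_tH}$ of the weight, and $\eta_tH\ge c_6t^{5/24}$. For $t_0$ large enough, it follows that $a^\star=\theta^*(f_t)$, that $\sqrt v\le\eta_t^2\underline m$, and that
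\[
G\ge\min\{t,\ H-2\Lambda/\eta_t\}\ge\min\{t,\ H/2\}.
\]
Hence $\xi\le4/t+c_7t^{-3/4}\rho_t^{1/4}$, which is at most $\eta_t$ for $t_0$ large enough. The round is therefore a consensus round, and the policy departs from $\theta^*$ with probability at most $\xi\le c_8(\rho_t+1/t)$.

Taking $c_8\ge3$ makes this bound on the probability valid for $\rho_t>1/3$ as well. Each departure costs at most $1$, and summing over $t$ completes the proof.\qed

\subsection*{Proof of Proposition~\ref{prop:time}}
Order the actions as $0\prec\off\prec1$. The map $\theta\mapsto(\theta(1),\dots,\theta(n))$ is a bijection from $\Theta$ to the nondecreasing words that end in $1$. Put
\[
w_i(a)=\exp\Big(-\eta\sum_{t'<t:\,f_{t'}=i}\tilde\ell_{t'}(a)\Big),\qquad M_i[a,a']=\mathbf 1\{a\preceq a'\}\,w_i(a').
\]
The weight of $\theta$ is $\prod_iw_i(\theta(i))$. The experts that advise $a$ at score $f$ therefore have total weight
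\[
(M_1\cdots M_f)[0,a]\cdot(M_{f+1}\cdots M_n)[a,1].
\]
Store the $3\times3$ matrices $M_i$, and the sums that define them, at the leaves of a binary tree of depth $b$. Store at each internal node the ordered product of its children. A prefix or suffix product then takes $O(b)$ multiplications. A round changes only $M_{f_t}$ and its $b$ ancestors. When $\eta$ is halved, rebuild the tree in $O(n)$ operations. By \eqref{eq:rate} and $\Psi_T\le T/2$, this happens $O(\log T)$ times.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
\emph{Choice of scale.} Let $\Gamma(\eta)=\sum_tg_t(\eta)$. If $\Gamma(1/2)\le2b$, take $\eta=1/2$; then $\Psi_T\le\sum_tm_t=\Gamma(\eta)$. Otherwise, by continuity, take $\eta<1/2$ with $\eta\Gamma(\eta)=b$; then $\Psi_T\le(1+\Lambda/b)\Gamma(\eta)$. Write $g_t=g_t(\eta)$ and $\Gamma=\Gamma(\eta)$. In both cases,
\[
\eta\Gamma\le b,\qquad \eta g_t\le\tfrac14,\qquad \Psi_T\le\tfrac52\Gamma .
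\]
The two cases of the inner minimum in \eqref{eq:psi} give $g_t\le4\eta m_t$ or $g_t^2\le8\eta m_t\gamma_t$. So, when $g_t>0$,
\begin{equation}\label{eq:gsq}
g_t^2/m_t\le4\eta g_t+8\eta\gamma_t .
\end{equation}

Divide the rounds with $g_t>0$ into \emph{cheap} rounds ($\gamma_t=0$) and \emph{expensive} rounds ($\gamma_t>0$). Let $J$ be one of these two sets with $\sum_{t\in J}g_t\ge\Gamma/2$. Put $t\in J$ in block $J_j$ if
\[
j-1\le\eta\sum_{t'\in J,\ t'<t}g_{t'}<j .
\]
This gives blocks $J_1,\dots,J_b$, ordered in time and possibly empty. Their totals $\Gamma_j=\sum_{t\in J_j}g_t$ satisfy $\eta\Gamma_j\le5/4$.

\emph{The random sequence.} Draw $\tau$ uniformly from $\{1,\dots,n\}$ and consider binary search for $\tau$. At step $j$, let $x_j$ be the largest element of the lower half of the remaining interval. Let $\sigma_j=+1$ if $\tau\le x_j$, and $\sigma_j=-1$ otherwise. The signs are independent and uniform. The value $x_j<n$ is determined by $\sigma_1,\dots,\sigma_{j-1}$.

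For $t\in J_j$, set $f_t=x_j$ and draw the labels, independently given $\tau$, as
\[
y_t\sim\mathrm{Bernoulli}(m_t+\sigma_j\Delta_t),\qquad\Delta_t=g_t/25\le m_t/25 .
\]
For $t\notin J$, set $(f_t,y_t)=(n,1)$. Every expert has loss zero in those rounds, so they contribute nonnegatively to the regret.

Compare the policy with the expert $(\tau,n)$ if $J$ is cheap, and with $(\tau,\tau)$ if $J$ is expensive. Let $t\in J_j$. If $\sigma_j=-1$, this expert predicts $0$ and has expected loss $m_t-\Delta_t$. If $\sigma_j=+1$, it offloads at cost $m_t$ in the cheap case. In the expensive case it predicts $1$, with expected loss at most $\delta_1(1-\bc)=\bc=m_t$. Its overall expected loss is thus at most $m_t-\Delta_t/2$.

\emph{Regret in one block.} Let $P_+$ and $P_-$ be the laws, given $\sigma_j=\pm1$, of the earlier signs together with everything the policy sees and does up to the end of $J_j$. Let $d$ be their total variation distance, and let $Q=\sum_{t\in J_j}\gamma_t\Prob(a_t=\off)$.

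Given $\tau$ and $a_t$, the policy's expected loss is $\ell_t(a_t,m_t)+\sigma_j\Delta_ts(a_t)$. Since $\delta_1(1-m_t)\ge\bc\ge m_t$, we have $\ell_t(a,m_t)\ge m_t+\gamma_t\mathbf 1\{a=\off\}$ for every $a$. Since $s$ takes values in an interval of length at most $2$,
\[
\E[\sigma_js(a_t)]=\tfrac12\big(\E_{P_+}s(a_t)-\E_{P_-}s(a_t)\big)\ge-d .
\]
The expected regret in the block is therefore at least
\begin{equation}\label{eq:block}
Q+\Big(\frac12-d\Big)\sum_{t\in J_j}\Delta_t .
\end{equation}

\emph{Information in one block.} The Bernoulli divergence satisfies $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$. For $x'=m_t\pm\Delta_t$, we have $x'(1-x')\ge m_t/2-\Delta_t\ge2m_t/5$. Hence, in either order,
\begin{equation}\label{eq:kl}
\mathrm{kl}(m_t\pm\Delta_t,\ m_t\mp\Delta_t)\le10\Delta_t^2/m_t .
\end{equation}
In the chain rule for the divergence between $P_+$ and $P_-$, only the labels observed in $J_j$ contribute. Pinsker's inequality, \eqref{eq:kl} and \eqref{eq:gsq} give
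\[
d^2\le\frac{\KL(P_+\|P_-)+\KL(P_-\|P_+)}4\le\frac1{125}\sum_{t\in J_j}\Prob(a_t=\off)\frac{g_t^2}{m_t}\le\frac{4\eta\Gamma_j+8\eta Q}{125}.
\]
If $Q\ge\Gamma_j/25$, then \eqref{eq:block} is at least $\Gamma_j/50$, because $d\le1$. Otherwise $d^2\le\frac54(4+\frac8{25})/125<1/16$, and \eqref{eq:block} is at least $\Gamma_j/100$.

Summing over the blocks, the expected regret is at least $\Gamma/200\ge\Psi_T/500$. The random sequence does not depend on the policy's actions, so some fixed sequence has at least this regret.\qed

\subsection*{Proof of Proposition~\ref{prop:h2t2}}
If $\epsilon\ge T^{-1/3}$, take $(f_t,y_t)=(n,1)$ throughout. Every expert has loss zero, while exploration costs $\epsilon\beta T\ge\beta T^{2/3}$.

Otherwise, take $f_t=1$, a uniform sign $\sigma$, and labels that are i.i.d.\ with mean $\beta+\sigma\Delta$ given $\sigma$, where $\Delta=\beta T^{-1/3}/25$. Compare with $(1,n)$ if $\sigma=+1$, and with $(n,n)$ otherwise. The actions of H2T2 are functions of its random choices and the labels of the marked rounds. By \eqref{eq:kl}, the divergence between the two laws of these data is at most $10\epsilon T\Delta^2/\beta\le1/125$. Their total variation distance is thus below $1/4$. The derivation of \eqref{eq:block} gives expected regret at least $T\Delta/4=\beta T^{2/3}/100$.\qed

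\subsection*{Proof of Theorem~\ref{thm:multi}}
(a) By the minimax theorem, for each pair $j\ne k$ there are $\lambda_{jk},\lambda_{kj}\ge0$ with sum $1$ such that
\[
\lambda_{jk}C_{yj}+\lambda_{kj}C_{yk}\ge\bc(C)\qquad\text{for every label }y .
\]
Run exponential weights with rate $\eta$, and let $p$ be the distribution of the advice. Put $\kappa=\min\{1,\sqrt{2\eta/\gamma_t}\}$, with $\kappa=1$ if $\gamma_t=0$. With probability $\eta$, offload. Otherwise draw two actions independently from $p$. If they are distinct classes $j$ and $k$, in that order, offload with probability $\kappa\lambda_{jk}$. In all remaining cases, play the first action drawn.

Let $u=\sum_{j<k}p_jp_k\le1/2$. Grouping the ordered pairs $(j,k)$ and $(k,j)$ shows that the replacements add at most $\kappa u\gamma_t$ to the expected loss. Thus $\E_t\ell_t(a_t)\le\bar\ell+\eta+\kappa\gamma_t/2$. The probability of offloading is
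\[
q=\eta+(1-\eta)(p_\off+\kappa u)\ge\max\{\eta,\ \kappa(p_\off+u)\}.
\]
Use the estimates $\tilde\ell_t=Z\ell_t/q$. They are unbiased and lie in $[0,1/\eta]$, so \eqref{eq:mix} holds. By the variance identity,
\[
\E_t\Var_p(\tilde\ell_t)=\Var_p(\ell_t)/q\le(p_\off+u)/q\le1/\kappa .
\]
The left side of Lemma~\ref{lem:round} is therefore at most $\eta+\kappa\gamma_t/2+\eta/\kappa\le2\eta+\sqrt{2\eta\gamma_t}$. Summing as in \eqref{eq:master} proves the bound. For the last claim, take $\eta=\sqrt{\ln N/(2T)}$. If this exceeds $1$, the claim follows from $R_T\le T$.

(b) Let $j\ne k$ attain $\bc(C)$, and let $V(\mu)=\min_i\mu^\top C_i$. Among distributions with full support, the sets $\{\mu^\top C_j<\beta\}$ and $\{\mu^\top C_k<\beta\}$ are convex and intersect. Their union is therefore connected. It contains points near the point mass $e_j$, where $j$ is the only minimiser in $V$, and points near $e_k$, where $k$ is the only minimiser. A unique minimiser is locally constant. So the union contains a point $\bar\mu$ with two minimisers $i\ne i'$, and $\bar V:=V(\bar\mu)<\beta$.

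Draw a uniform sign $\sigma$, and then i.i.d.\ labels from $\bar\mu+\sigma\Delta(e_i-e_{i'})$, where $0<\Delta\le\frac12\min_y\bar\mu_y$. Keep the LDL output and the experts' advice independent of the sign and the labels. Put $c=\min\{C_{ii'},C_{i'i}\}>0$. The constant prediction $i$ when $\sigma=+1$, and $i'$ when $\sigma=-1$, has expected loss at most $\bar V-c\Delta$.

Let $H$ be the expected number of offloads, and let $d$ be the total variation distance between the two laws of the policy's history. The arguments for \eqref{eq:block} and for the subsequent use of Pinsker's inequality give
\[
\E R_T\ge(\beta-\bar V)H+T\Delta(c-d),\qquad d^2\le c'\Delta^2H,
\]
where $c'$ depends only on $\bar\mu$. If $d\le c/2$, the regret is at least $cT\Delta/2$. Otherwise it is at least $(\beta-\bar V)c^2/(4c'\Delta^2)-T\Delta$. Both are $\Omega(T^{2/3})$ when $\Delta$ is a sufficiently small constant multiple of $T^{-1/3}$.\qed

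\end{document}
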